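\documentclass[12pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{natbib}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\TF}{\mathrm{TF}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\one}{\bm{1}}

\allowdisplaybreaks

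\title[Column-Symmetric Polynomials and Fixed-Size Transformers]{Approximation of Column-Symmetric Polynomials by Fixed-Size Transformers: Optimal Construction in Parameter Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Transformers share their weights among all tokens, so one may hope that symmetric targets can be approximated with few parameters. We determine how few for column-symmetric polynomials of degree $s$ on $[0,1]^{d\times n}$. Takeshita and Imaizumi approximated those with positive coefficients by networks whose size is independent of $n$ but grows with the accuracy. We show that a single softmax--ReLU architecture without positional encoding approximates all of them, for every $n$ and to every accuracy. Its number of parameters is at most an absolute constant times the dimension $M$ of the target space for $n\ge s$. For fixed $s\ge3$ it is $(1+o(1))M$ as $d\to\infty$, and we prove that $M$ parameters are necessary. For $s\ge 3$ we also determine the necessary total number of attention heads up to a factor $O(s)$. Finally, for normalized targets and $n\ge s^2$, error $\varepsilon$ can be reached with a number of parameters polynomial in $d$, $s$ and $1/\varepsilon$.
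\end{abstract}

\maketitle

\section{Introduction}

The Transformer of \citet{Vas17} alternates feed-forward layers, which treat the columns of a matrix separately, with attention layers, which mix them. Neither layer refers to the order or the number of the columns. The model approximates every continuous permutation equivariant function \citep{Yun20,Kaj24}, but the networks in such general theorems grow rapidly with the number of columns and with the accuracy.

For polynomial targets, \citet{TI25} removed the dependence on the number of columns. Let $f$ be a polynomial of degree $s$ on $[0,1]^{d\times n}$ that is invariant under permutations of the columns, has positive coefficients, and is bounded by $1$. For all $N,L\ge1$, their main theorem gives a single-head Transformer with
\begin{equation}\label{eq:TI}
\text{width } 12(2d)^sN,\qquad \text{depth } 2sL+3s,\qquad \text{uniform error } 8^sN^{-L}.
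\end{equation}
They ask whether the number of parameters, which is driven by the factor $(2d)^s$, can be reduced. Their result also leaves open whether the size must grow as the error decreases, and it comes with no lower bound.

In this paper, we answer these questions in the same model. We construct an architecture of width $12(2d)^{\lfloor s/2\rfloor}$ that approximates every column-symmetric polynomial of degree $s$, with coefficients of any sign, for every $n$ and to every accuracy. Only the values of the weights change, and they grow polynomially in the inverse error. We prove that its number of parameters is optimal up to an absolute constant, and that even the leading constant is optimal when $s\ge3$ is fixed and $d\to\infty$. Under the normalization of \eqref{eq:TI}, we further improve all three quantities in \eqref{eq:TI} for every $N$ and $L$. At a prescribed accuracy we remove the exponential dependence on $s$ altogether when $n\ge s^2$.

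The proof rests on two ideas. First, a column-symmetric polynomial can be evaluated by a narrow linear recursion whose only operations are multiplication by an input row and averaging over columns. Second, softmax attention can carry out the multiplications. The difficulty is that, without positional encoding, the normalization of softmax introduces an unknown factor that depends on how the columns cluster. We obtain this factor from one tail of the softmax and its reciprocal from the other tail, and let the two cancel.

\subsection{Related Works}
The closest work is \citet{TI25}. We take from it the model, the auxiliary zero column, and the use of uniform attention to sum over columns.

\subsubsection{Approximation Theory of Neural Networks}
ReLU networks multiply with an error that decays exponentially in the depth \citep{Yar17,Lu21}, and our Lemma~\ref{lem:relu} is a version of their construction. With a smooth activation, finite differences give polynomials at a size independent of the error \citep{Pin99}. Sparse approximation by random sampling is due to Maurey \citep{Pis81} and was applied to networks by \citet{Bar93}. We use all three ideas.

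\subsubsection{Approximation Theory of Symmetric Neural Networks}
Pooled power sums underlie Deep Sets \citep{Zah17} and the Sumformer \citep{Alb23}. \citet{Bac21} study the cost of symmetric polynomial approximation with products of pooled features, and \citet{ZB22} give exponential lower bounds on the number of features that are pooled at once. Our recursion is a noncommutative algebraic branching program in the sense of \citet{Nis91}, with averaging among its letters. Splitting it in the middle is in the spirit of \citet{PS73}.

\subsubsection{Universal Approximation of Transformers}
Rates for smoothness classes are known in the equivariant setting \citep{Sie26} and with positional encoding \citep{deF26}. The networks there grow with the accuracy. Sizes independent of the accuracy are known for modified models. \citet{Gur21} and \citet{Fan22} compute products exactly, using one-hot positions and a hard maximum that retains the value of the score. Applied to $dn$ variables, the parameter bound of \citet{Fan22} has order $(dn)^{s+1}$. \citet{Li26} approximate $\beta$-H\"older maps in $L^p$ at fixed size, using a specially designed activation and weights as large as $\exp(O(\varepsilon^{-dn/\beta}))$. \citet{Gia23} multiply matrices by linearizing softmax on a specially formatted input. We also linearize softmax, but our input is only padded with zeros.

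\subsubsection{Approximation Efficiency of Transformers}
\citet{deF26} proves that a Sobolev rate is optimal when the weights depend continuously on the target. Our lower bounds need no such assumption. They use the definability of Transformers in an o-minimal structure, a tool used for sample complexity by \citet{Kra26}; see also \citet{Doo26}. Lower bounds on the number of heads are known for Boolean functions and one attention layer \citep{Hsu26,Raj26}, whereas ours holds at every depth and width. Its algebraic part is the familiar fact that a sum of powers is not a short sum of products; compare \citet{Kum19}.

\subsection{Notation}
We write $\N=\{0,1,\dots\}$ and $[n]=\{1,\dots,n\}$. A matrix $\bX\in\R^{d\times n}$ has columns $\bx_j$ and entries $x_{kj}$. For $\ba\in\N^d$, put $|\ba|=\sum_k\alpha_k$ and $\bx^{\ba}=\prod_kx_k^{\alpha_k}$. The all-ones vector in $\R^{n+1}$ is $\one$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_\infty$ is the supremum norm of a function on the unit cube. The letter $C$ denotes absolute constants, and $C_s$ denotes constants depending only on $s$.

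\subsection{Paper Organization}
Section~\ref{sec:pre} fixes the setting and Section~\ref{sec:main} states the theorems. Section~\ref{sec:outline} reduces the main theorem to two propositions, which are proved in Sections~\ref{sec:prog} and~\ref{sec:sim} and combined in Section~\ref{sec:comb}. Sections~\ref{sec:lower} and~\ref{sec:rate} prove the other two theorems, and Section~\ref{sec:disc} discusses their scope. Auxiliary facts are collected in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Transformers}

\begin{defi}[Transformer]
An \textit{attention layer} with $h$ heads and a \textit{feed-forward layer} act on $\bZ\in\R^{D\times(n+1)}$ by
\begin{align*}
\mathrm{Attn}(\bZ)&=\bZ+\sum_{l=1}^h\bW_O^l\bW_V^l\bZ\cdot\mathrm{softmax}\big[(\bW_K^l\bZ)^\top\bW_Q^l\bZ\big],\\
\mathrm{FF}(\bZ)&=\bZ+\bW_2\ReLU(\bW_1\bZ+\bm b_1\one^\top)+\bm b_2\one^\top,
\end{align*}
where softmax normalizes each column. A \textit{Transformer network} is a composition of blocks $\mathrm{FF}\circ\mathrm{Attn}$, and its \textit{depth} is the number of blocks. Its \textit{width} is the largest of $D$, the head dimensions, and the numbers of hidden units. An input $\bX\in[0,1]^{d\times n}$ is padded with $D-d$ zero rows and one zero column. The output $\TF(\bX)\in\R$ is a fixed entry of the last column.
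\end{defi}

This is the model of \citet{TI25}, with the padding and readout column of their Proposition~2. Their softmax has a minus sign in the exponent, which can be absorbed into $\bW_Q^l$. We set $\bx_{n+1}=\bm0$ throughout.

\begin{defi}[Architecture]
An \textit{architecture} $\cA$ fixes all dimensions, the number of heads, the depth, the output row, and a set of positions in the weight matrices and bias vectors. The entries in these positions are the \textit{parameters}, and all other entries are zero. Their number is $P(\cA)$. We say that $\cA$ \textit{captures} $f:[0,1]^{d\times n}\to\R$ if
\[
\inf_{\theta\in\R^{P(\cA)}}\|f-\TF_\theta\|_\infty=0 .
\]
\end{defi}

An architecture does not refer to $n$. Every nonzero weight is counted in $P(\cA)$, whether or not it depends on the target.

\subsection{Symmetric Polynomials}
A polynomial in $\bX\in\R^{d\times n}$ is \textit{column-symmetric} if permuting the columns leaves it unchanged. Let $\cP_{d,n,s}$ be the space of such polynomials of degree at most $s$. We call $f$ \textit{normalized} if the absolute values of its coefficients sum to at most $1$. The targets in \eqref{eq:TI} are normalized, as one sees by evaluating them at the all-ones matrix.

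\begin{defi}[Products of power sums]
Let $\Lambda_s$ be the set of multisets $\lambda=\{\ba_1,\dots,\ba_r\}$, $r\ge0$, of nonzero vectors in $\N^d$ with $|\lambda|\coloneqq\sum_l|\ba_l|\le s$. We put
\[
M=M_{d,s}\coloneqq\#\Lambda_s,\qquad p_{\ba}(\bX)\coloneqq\frac1n\sum_{j=1}^n\bx_j^{\ba},\qquad p_\lambda\coloneqq\prod_{l=1}^rp_{\ba_l}.
\]
\end{defi}

For $s\ge2$, let $\kappa=3$ if $n\ge s^2$, and $\kappa=4^{s-1}$ otherwise. The next lemma is a quantitative form of a classical fact, and is proved in Appendix~\ref{app:basic}.

\begin{lem}\label{lem:basis}
Let $s\ge2$. The polynomials $p_\lambda$, $\lambda\in\Lambda_s$, span $\cP_{d,n,s}$, and $\dim\cP_{d,n,s}=M$ if $n\ge s$. A normalized $f\in\cP_{d,n,s}$ can be written as $\sum_\lambda c_\lambda p_\lambda$ with $\sum_\lambda|c_\lambda|\le\kappa$.
\end{lem}

\section{Fixed-Size Approximation of Column-Symmetric Polynomials}\label{sec:main}

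Targets of degree one are computed exactly by one block with uniform attention, so we assume $s\ge2$. Our main result gives one architecture for all targets, all accuracies and all numbers of columns.

\begin{thm}\label{th:main}
Let $d,h\ge1$ and $s\ge2$. There is an architecture $\cA$ with $h$ heads,
\[
\text{width at most }12(2d)^{\lfloor s/2\rfloor},\qquad
\text{depth at most }(s+3)\Big(\Big\lceil\frac{d+1}{h}\Big\rceil+1\Big),
\]
and $P(\cA)\le CM_{d,s}$, which captures every $f\in\cP_{d,n,s}$ for every $n\ge1$. If $s\ge3$, then also
\[
P(\cA)\le(1+C_s/d)\,M_{d,s}.
\]
Error $\varepsilon\in(0,1)$ is attained with parameters of magnitude $O(\varepsilon^{-9})$, where the implied constant depends on $f,d,n,s$.
\end{thm}

With one head, the depth $(s+3)(d+2)$ is at most the depth in \eqref{eq:TI} once $L\ge2d+1$. With $d+1$ heads, the depth $2s+6$ is at most the depth in \eqref{eq:TI} for every $L$. In both cases the width is smaller and the error is arbitrarily small.

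The second theorem gives lower bounds. It places no restriction on the magnitude of the weights.

\begin{thm}\label{th:lower}
Let $\cA$ be any architecture.
\begin{enumerate}
\item[(i)] Let $n\ge s\ge2$. If $\cA$ captures every $f\in\cP_{d,n,s}$ with positive coefficients and $\|f\|_\infty\le1$, then $P(\cA)\ge M_{d,s}$.
\item[(ii)] If $\cA$ has $h$ heads and depth $L$, and captures $\frac1{dn}\sum_{k,j}x_{kj}^3$ for some $n\ge1$, then $hL\ge d/8$, whatever its width.
\end{enumerate}
\end{thm}

Thus the least number of parameters lies between $M$ and $CM$, and is $(1+O(1/d))M$ for fixed $s\ge3$. For $s\ge3$, the least total number of heads lies between $d/8$ and $(s+3)(d+2)$.

Part (ii) shows that a shallow single-head network cannot have arbitrarily small error when $d$ is large. The third theorem treats a prescribed error.

\begin{thm}\label{th:rate}
Let $s\ge2$ and let $f\in\cP_{d,n,s}$ be normalized.
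\begin{enumerate}
\item[(i)] For all integers $N,L\ge1$, there is a single-head Transformer network with width at most $5(2d)^{\lceil s/2\rceil}N$ and depth at most $sL+s+1$ such that
\[
\|f-\TF\|_\infty\le2s\kappa N^{-2L}.
\]
\item[(ii)] For every $\varepsilon\in(0,1)$, there is a single-head Transformer network with depth at most $(s+3)(d+2)$ and $\|f-\TF\|_\infty\le\varepsilon$, whose number of nonzero weights is at most
\[
C\big(sd^2+\kappa^2s^2d\,\varepsilon^{-2}\log(\kappa s/\varepsilon)\big).
\]
\end{enumerate}
\end{thm}

Since $2s\kappa\le2s4^{s-1}<8^s$, part (i) improves the width, the depth and the error in \eqref{eq:TI} for every $N$ and $L$, under a weaker hypothesis. The bound in part (ii) is quadratic in $d$ for all $n$, and polynomial in $d$, $s$ and $1/\varepsilon$ when $n\ge s^2$.

\subsection{Examples}

\begin{ex}
Let $d=2$ and $s=4$, as in Example~2 of \citet{TI25}. Then \eqref{eq:TI} gives width $3072N$, depth $8L+12$ and error $4096N^{-L}$. Theorem~\ref{th:main} reaches every error with one head, width $192$ and depth $28$.
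\end{ex}

\begin{ex}
Let $s=3$. Then
\[
M=1+d+2\binom{d+1}2+2\binom{d+2}3+d\binom{d+1}2=\frac56d^3+O(d^2).
\]
The width in \eqref{eq:TI} is $96d^3N$. Theorem~\ref{th:main} gives a single-head architecture with width $24d$, depth $6d+12$ and $\frac56d^3+O(d^2)$ parameters. All three have the optimal order, by Theorem~\ref{th:lower} and because the input has $d$ rows.
\end{ex}

\section{Proof Outline}\label{sec:outline}

\subsection{Averaging Programs}
Consider the alphabet $\Sigma=\{0,1,\dots,d,\bar1,\dots,\bar d\}$. Given $\bX$, put $\bJ=\frac1n\one\one^\top$ and attach a matrix of order $n+1$ to each letter:
\[
\bG_0=\bm I,\qquad \bG_k=\mathrm{diag}(x_{k1},\dots,x_{kn},0),\qquad \bG_{\bar k}=\bG_k\bJ\qquad(k\in[d]).
\]
These matrices act on row vectors from the right. The letter $k$ multiplies entrywise by the $k$-th input row. The letter $\bar k$ does the same and then writes the average of the first $n$ entries into every column. For instance,
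\[
\one^\top\bG_1\bG_{\bar2}\bG_{\bar1}=p_{(1,1)}\,p_{(1,0)}\,\one^\top\qquad(d=2).
\]

\begin{defi}[Averaging program]
A \textit{layered graph} of length $T$ has layers $0,\dots,T$ with $w_0,\dots,w_T$ nodes, where $w_0=w_T=1$. There are $E_t$ edges from layer $t-1$ to layer $t$. Each edge is labelled by a letter, and parallel edges have distinct labels.

An \textit{averaging program} assigns a real weight, possibly zero, to each edge. Let $\bA_{t,a}\in\R^{w_t\times w_{t-1}}$ hold the weights of the edges into layer $t$ with label $a$. The states of the program are
\begin{equation}\label{eq:prog}
\bU_0=\one^\top,\qquad \bU_t=\sum_{a\in\Sigma}\bA_{t,a}\bU_{t-1}\bG_a\in\R^{w_t\times(n+1)},
\end{equation}
and its output is the last entry of $\bU_T$.
\end{defi}

Expanding \eqref{eq:prog} writes $\bU_T$ as a sum over the paths from layer $0$ to layer $T$. A path with labels $a_1,\dots,a_T$ contributes $\one^\top\bG_{a_1}\cdots\bG_{a_T}$ times the product of its weights.

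\subsection{Summary of the Proof of Theorem~\ref{th:main}}
Table~\ref{tab} lists the steps of the construction.

\begin{table}[htbp]
\centering
\begin{tabular}{c|c|c}
Target & Analysis & Tool\\ \hline\hline
$f$ as an averaging program & Section~\ref{sec:prog} & Prefixes and suffixes\\ \hline
Marks on columns near zero & Section~\ref{sec:mark} & Feed-forward\\ \hline
Products up to an unknown factor & Section~\ref{sec:prod} & Attention\\ \hline
Reciprocal of that factor & Section~\ref{sec:cal} & Attention\\ \hline
The states $\bU_t$ & Section~\ref{sec:round} & Both layers
\end{tabular}
\medskip
\caption{Steps in the proof of Theorem~\ref{th:main}.}
\label{tab}
\end{table}

First, we express the target by a program in which each coefficient occupies one edge, and few other edges are needed. Put $s'=\lfloor s/2\rfloor$.

\begin{prop}\label{prop:prog}
Let $s\ge2$ and $\emptyset\ne\Gamma\subset\Lambda_s$. There is a layered graph of length $s$ on which every polynomial $\sum_{\lambda\in\Gamma}c_\lambda p_\lambda$ is the output of an averaging program, for every $n$. It satisfies
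\[
w_t\le\min\big\{\#\Gamma,\ 2(2d)^{\min(t,s-t)}\big\},\qquad \sum_{t=0}^sw_t\le4M,\qquad
E_t=\begin{cases}w_t&t\le s',\\ \#\Gamma&t=s'+1,\\ w_{t-1}&t>s'+1.\end{cases}
\]
\end{prop}

Second, we simulate all programs on a given graph by one architecture.

\begin{prop}\label{prop:sim}
Fix $h\ge1$ and a layered graph of length $T$, and let $w=\max_tw_t$. There is an architecture $\cA$ with $h$ heads, width at most $4w+2d+5$, depth at most $(T+3)(\lceil(d+1)/h\rceil+1)$, and
\begin{equation}\label{eq:count}
P(\cA)\le\sum_{t=1}^TE_t+C\Big(Td^2+\sum_{t=0}^Tw_t+\sum_{t=1}^T\min\{E_t,(d+w_{t-1})w_t\}\Big),
\end{equation}
which captures the output of every averaging program on this graph, for every $n$. Error $\varepsilon\in(0,1)$ is attained with parameters of magnitude $O(\varepsilon^{-9})$, where the implied constant depends on $d$, $n$ and the program.
\end{prop}

Theorem~\ref{th:main} then follows by counting.

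\section{Proof of Proposition~\ref{prop:prog}}\label{sec:prog}

\subsection{Construction of the Graph}
The \textit{segment} of a nonzero $\ba\in\N^d$ is the nondecreasing word with $\alpha_k$ copies of each letter $k$, with a bar placed on its last letter. The product of its matrices sends $\one^\top$ to $p_{\ba}\one^\top$.

For $\lambda\in\Lambda_t$, order the elements of $\lambda$ by nonincreasing degree, breaking ties lexicographically. Let $\omega_t(\lambda)\in\Sigma^t$ consist of $t-|\lambda|$ zeros followed by their segments. This word determines $\lambda$, and the product of its matrices sends $\one^\top$ to $p_\lambda\one^\top$.

Consider the words $\omega_s(\lambda)$, $\lambda\in\Gamma$. For $t\le s'$, the nodes of layer $t$ are their prefixes of length $t$. For $t>s'$, the nodes are their suffixes of length $s-t$. There are three kinds of edges.
\begin{itemize}
\item Each prefix $\omega a$ receives an edge from $\omega$, with label $a$ and weight $1$.
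\item Each suffix $a\omega$ sends an edge to $\omega$, with label $a$ and weight $1$.
\item For $\lambda\in\Gamma$, write $\omega_s(\lambda)=\omega a\omega'$ with $\omega$ of length $s'$. There is an edge from $\omega$ to $\omega'$, with label $a$ and weight $c_\lambda$.
\end{itemize}
Each path from layer $0$ to layer $s$ contains exactly one edge of the third kind and is determined by it. The path through the edge of $\lambda$ spells $\omega_s(\lambda)$ and has weight $c_\lambda$. Hence the output is $\sum_\lambda c_\lambda p_\lambda$.

\subsection{Size of the Graph}
The values of $E_t$ and the bound $w_t\le\#\Gamma$ are immediate. Every prefix or suffix consists of zeros followed by nonzero letters. The number of such words of length $t$ is
\begin{equation}\label{eq:words}
\sum_{j=0}^t(2d)^j\le2(2d)^t,
\end{equation}
which gives the other bound on $w_t$.

To bound $\sum_tw_t$, we first show that
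\begin{equation}\label{eq:half}
\sum_{0\le t\le s/2}\#\Lambda_t\le M.
\end{equation}
Send a pair $(t,\lambda)$ with $\lambda\in\Lambda_t$ to the multiset obtained by adjoining $(s-t,0,\dots,0)$. The image lies in $\Lambda_s$, and the largest degree of its elements is $s-t$. It therefore determines $t$ and then $\lambda$, which proves \eqref{eq:half}.

A prefix of length $t$ becomes a word $\omega_t(\lambda')$ after possibly barring its last letter, because a truncated segment is shorter than all the preceding segments. By \eqref{eq:half}, there are at most $2M$ prefix nodes.

A suffix node has length $t<s/2$. If it is empty or contains a zero, it is a word $\omega_t(\lambda')$, and there are at most $M$ such nodes. Otherwise, put $t$ copies of the letter $1$ in front of it, and $s-2t$ zeros in front of those. The first segment is now strictly the longest, so the result is $\omega_s(\lambda')$ for some $\lambda'$ with $|\lambda'|=2t$. The suffix can be recovered from $\lambda'$, so there are at most $M$ nodes of this type as well. The total is at most $4M$. \qed

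\section{Proof of Proposition~\ref{prop:sim}}\label{sec:sim}

The weights will depend on a small number $\delta>0$, and we put $\ell=\log(1/\delta)$. In this section, the constants in $O(\cdot)$ and the required smallness of $\delta$ may depend on $d$, $n$ and the program, but not on $\bX$.

\subsection{Marking the Columns}\label{sec:mark}
We want to use the zero column as a reference, but input columns may be arbitrarily close to it. We therefore treat all columns near zero as references, and suppress the columns in a transition zone. Put
\[
\rho_j=\sum_kx_{kj},\qquad \phi_l(\rho)=\ReLU(\rho/\delta-l)-\ReLU(\rho/\delta-l-1).
\]
The first block has no active head. Its feed-forward layer writes a constant row of ones and two rows $\chi$ and $\pi$, and replaces $\bx_j$ by $\bz_j$, where
\[
\chi_j=\phi_1(\rho_j),\qquad \pi_j=\phi_0(\rho_j)-\phi_2(\rho_j),\qquad z_{kj}=\ReLU(x_{kj}-3\delta).
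\]
Since $x_{kj}=\ReLU(x_{kj})$, this needs $2d+4$ hidden units.

Let $S=\{j:\rho_j\le\delta\}$ and $R=\{j:\rho_j\ge2\delta\}$, both subsets of $[n+1]$. Call a column $i$ \textit{active} if $\bz_i\ne\bm0$. We have $\chi_j,\pi_j\in[0,1]$, and the following hold.
\begin{itemize}
\item $\chi_j=0$ on $S$, $\chi_j=1$ on $R$, and $\pi_j=1$ outside $S\cup R$.
\item $n+1\in S$ and $\pi_{n+1}=0$.
\item An active column $i$ has $\rho_i>3\delta$, so $i\in R$ and $\pi_i=0$.
\end{itemize}

\subsection{Approximating Products}\label{sec:prod}
Let $\beta\ge0$. If $\beta>0$, assume that the network holds a row $r$ with
\begin{equation}\label{eq:r}
r_j=0\ \text{ for inactive }j,\qquad \beta\,\big|r_j-\|\bz_j\|^2\big|\le1\ \text{ for all }j.
\end{equation}
If $\beta=0$, no such row is read. Let $\tau_i$ be a linear function of column $i$. Consider a head with keys $(-\pi_j/\delta-\beta r_j,\ \chi_j,\ \bz_j)$ and queries $(1,\ \tau_i-\beta r_i,\ 2\beta\bz_i)$ in $\R^{d+2}$. Column $i$ gives column $j$ the score
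\begin{equation}\label{eq:score}
-\pi_j/\delta+\chi_j\tau_i-\beta(\chi_jr_i-2\bz_i^\top\bz_j+r_j).
\end{equation}
For values $\bV=(\bv_1,\dots,\bv_{n+1})$, let $H_i(\tau,\bV)$ be the resulting softmax average in column $i$ when $\tau_i=\tau$. It is linear in $\bV$.

\begin{lem}\label{lem:head}
For each active $i$, there are a number $\gamma_i\in[e^{-2}/(n+1),e^2n]$ and a probability vector $(\nu_{ij})_{j\in R}$ with the following property. Let $y=O(1)$ be a real number. Let $\bV$ have entries $O(1)$ and satisfy $\bv_j=\bm0$ for $j\in S$, and put $\bar\bv_i=\sum_{j\in R}\nu_{ij}\bv_j$. Then
\begin{align}
\delta^{-2}\big[H_i(-\ell+\delta y,\bV)-H_i(-\ell,\bV)\big]&=\gamma_i\,y\,\bar\bv_i+O(\delta),\label{eq:minus}\\
\delta^{-2}\big[H_i(\ell+\delta y,\bV)-H_i(\ell,\bV)\big]&=\gamma_i^{-1}y\,\bar\bv_i+O(\delta),\label{eq:plus}\\
\delta^{-3}\big[H_i(-\ell+\delta y,\bV)+H_i(-\ell-\delta y,\bV)-2H_i(-\ell,\bV)\big]&=\gamma_i\,y^2\bar\bv_i+O(\delta).\label{eq:second}
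\end{align}
If $\beta>0$, then also $\sum_{j\in R}\nu_{ij}\|\bz_i-\bz_j\|=O(\beta^{-1/2})$.
\end{lem}

\begin{proof}
For $j\in S$, the score \eqref{eq:score} is $-\pi_j/\delta$. The exponentials of these scores sum to a number $K_0\in[1,n+1]$.

For $j\in R$, the exponential of the score is $e^\tau K_{ij}$, where
\[
K_{ij}=\exp\big(-\pi_j/\delta-\beta(r_i-2\bz_i^\top\bz_j+r_j)\big).
\]
By \eqref{eq:r} and $\pi_i=0$, we have $K_{ij}\le e^{2-\beta\|\bz_i-\bz_j\|^2}$ and $K_{ii}\ge e^{-2}$. Define
\[
\gamma_i=\frac1{K_0}\sum_{j\in R}K_{ij},\qquad \nu_{ij}=\frac{K_{ij}}{K_0\gamma_i}.
\]
Then $\gamma_i$ lies in the stated interval, and $\nu_{ij}\le e^{4-\beta\|\bz_i-\bz_j\|^2}$. The last assertion follows from $\xi e^{-\beta\xi^2}\le\beta^{-1/2}$.

For $j\notin S\cup R$ and $|\tau|\le\ell+1$, the score is $-1/\delta+\chi_j(\tau-\beta r_i)\le-1/\delta+\ell+2$. Its exponential is $O(\delta^4)$. Since $K_0\ge1$, we obtain
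\[
H_i(\tau,\bV)=\frac{\gamma_ie^\tau}{1+\gamma_ie^\tau}\,\bar\bv_i+O(\delta^4)\qquad(|\tau|\le\ell+1).
\]
The fraction equals $\delta F_-(\xi)$ at $\tau=-\ell+\xi$, and $1+\delta F_+(\xi)$ at $\tau=\ell+\xi$, where
\[
F_-(\xi)=\frac{\gamma_ie^\xi}{1+\delta\gamma_ie^\xi},\qquad F_+(\xi)=-\frac1{\delta+\gamma_ie^\xi}.
\]
These functions are smooth in $(\xi,\delta,\gamma_i)$ on the compact set where $|\xi|\le1$, $0\le\delta\le1$, and $\gamma_i$ is in its interval. Their derivatives of order at most three are therefore $O(1)$. Comparison with $\delta=0$ gives
\[
F_-'(0)=\gamma_i+O(\delta),\qquad F_-''(0)=\gamma_i+O(\delta),\qquad F_+'(0)=\gamma_i^{-1}+O(\delta).
\]
Taylor's formula at $\xi=\delta y$ now yields \eqref{eq:minus}--\eqref{eq:second}.
\end{proof}

The lemma says nothing about inactive columns. There we will always have $y=0$, and then the left-hand sides of \eqref{eq:minus}--\eqref{eq:second} vanish exactly.

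\subsection{Cancelling the Normalization}\label{sec:cal}
A \textit{stage} is a family of heads none of which reads a row written by a head of the family. A stage of $m$ heads can be spread over $\lceil m/h\rceil$ consecutive blocks without changing its effect. Unused heads and feed-forward layers have zero weights.

We run three stages with the value row $\chi$, for which $\bar\chi_i=1$. The first two use $\beta=0$. With $2d+1$ heads and then $2$ heads, they write the rows
\begin{align*}
r_i'&=\delta^{-3}\Big[\sum_{k=1}^d\big(H_i(-\ell+\delta z_{ki},\chi)+H_i(-\ell-\delta z_{ki},\chi)\big)-2dH_i(-\ell,\chi)\Big],\\
r_i&=\delta^{-2}\big[H_i(\ell+\delta r_i',\chi)-H_i(\ell,\chi)\big].
\end{align*}
Both rows vanish at inactive columns. At an active column, \eqref{eq:second} gives $r_i'=\gamma_i\|\bz_i\|^2+O(\delta)$. Then \eqref{eq:plus}, which involves the same $\gamma_i$, gives $r_i=\|\bz_i\|^2+O(\delta)$. Hence \eqref{eq:r} holds for small $\delta$ with
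\[
\beta=\delta^{-2/3}.
\]
From now on, $H_i$, $\gamma_i$ and $\nu_{ij}$ refer to this value of $\beta$. The rows $\bz,\chi,\pi,r$ are never changed again, so $\gamma_i$ and $\nu_{ij}$ are the same in all later stages.

The third stage writes the $d$ rows
\[
q_{ki}=\delta^{-2}\big[H_i(\ell+\delta z_{ki},\chi)-H_i(\ell,\chi)\big].
\]
It has $d+1$ heads, because the subtracted head is shared. By \eqref{eq:plus},
\begin{equation}\label{eq:q}
q_{ki}=z_{ki}/\gamma_i+O(\delta)\ \text{ for active }i,\qquad q_{ki}=0\ \text{ for inactive }i.
\end{equation}

\subsection{Approximation of the Program}\label{sec:round}
Run the program on the input $(\bz_1,\dots,\bz_n)\in[0,1]^{d\times n}$. Let $\bU_t$ be its states, with columns $\bu_{t,i}$, and put $\bY_t=\sum_k\bA_{t,\bar k}\bU_{t-1}\bG_k$. Choose a constant $B$ such that all entries of all $\bU_t$ and $\bY_t$ have absolute value at most $B-1$, for every input. The vector $\bu_{t,i}$ equals $(\bA_{t,0}+\sum_kz_{ki}\bA_{t,k})\bu_{t-1,i}$ plus a vector independent of $i$. By induction on $t$,
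\begin{equation}\label{eq:lip}
\|\bu_{t,i}-\bu_{t,j}\|=O(\|\bz_i-\bz_j\|).
\end{equation}

The network has three further groups $\hat\bU,\hat\bV,\hat\bY$ of $w$ rows each. Rows not in use are zero. The bias of the first block sets $\hat\bU=\bU_0$. We now run $T$ rounds, maintaining the following invariant: after round $t$, we have $\hat\bU=\bU_t+O(\delta^{1/3})$, and all entries of the three groups lie in $[-B,B]$. Round $t$ has three steps.

\smallskip
\textit{Step 1.} One feed-forward layer makes the simultaneous replacements
\[
\hat\bv_j\leftarrow\ReLU\big(\hat\bu_j+(2\chi_j-1)B\big)-B\chi_j,\qquad \hat\bu_j\leftarrow\bA_{t,0}\hat\bu_j,\qquad \hat\by_j\leftarrow\bm0,
\]
where scalars are added entrywise. The linear terms, including the subtraction of the old contents, use $\xi=\ReLU(\xi+B)-B$ for $|\xi|\le B$ and $\chi_j=\ReLU(\chi_j)$. Thus $4w+1$ hidden units suffice. The new $\hat\bv_j$ is zero on $S$, equals the old $\hat\bu_j$ on $R$, and has entries in $[-B,B]$ for every $j$. By \eqref{eq:lip} and the last assertion of Lemma~\ref{lem:head}, every active $i$ satisfies
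\begin{equation}\label{eq:local}
\sum_{j\in R}\nu_{ij}\hat\bv_j=\bu_{t-1,i}+O(\delta^{1/3}).
\end{equation}

\textit{Step 2.} Let $\tilde\bA_k$ be the matrix with $\bA_{t,k}$ on top of $\bA_{t,\bar k}$. A stage of $d+1$ heads adds
\begin{equation}\label{eq:update}
\delta^{-2}\Big[\sum_{k=1}^dH_i\big(-\ell+\delta q_{ki},\tilde\bA_k\hat\bV\big)-H_i\Big(-\ell,\sum_{k=1}^d\tilde\bA_k\hat\bV\Big)\Big]
\end{equation}
to the stacked vector $(\hat\bu_i,\hat\by_i)$. By linearity in the values, this is a sum of $d$ expressions of the form \eqref{eq:minus}. For active $i$, the factor $\gamma_i$ cancels against \eqref{eq:q}. Together with \eqref{eq:local}, this shows that \eqref{eq:update} equals
\[
\sum_{k=1}^dz_{ki}\tilde\bA_k\bu_{t-1,i}+O(\delta^{1/3}).
\]
For inactive $i$, both \eqref{eq:update} and this sum are zero. Therefore
\[
\hat\bU=\sum_{k=0}^d\bA_{t,k}\bU_{t-1}\bG_k+O(\delta^{1/3}),\qquad \hat\bY=\bY_t+O(\delta^{1/3}).
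\]

\textit{Step 3.} A head with zero scores and values $\frac{n+1}n\hat\bY$ adds $\hat\bY\bJ$ to $\hat\bU$. By \eqref{eq:prog}, this restores the invariant for small $\delta$.

\smallskip
After round $T$, we read the last entry of the first row of $\hat\bU$. The output of the program is a polynomial, and $|z_{kj}-x_{kj}|\le3\delta$. Hence the network has uniform error $O(\delta^{1/3})$. All its weights are $O(\delta^{-3})$. Taking $\delta$ to be a small multiple of $\varepsilon^3$ gives error $\varepsilon$ with weights $O(\varepsilon^{-9})$.

\subsection{Size of Transformer Network}
The rows are $\bz$, $q$, the five rows $1,\chi,\pi,r',r$, and the three groups, so there are $2d+5+3w$ of them. The heads have dimension at most $\max(d+2,2w)$, and there are at most $\max(2d+4,4w+1)$ hidden units in a layer. The width is thus at most $4w+2d+5$.

Put $g=\lceil(d+1)/h\rceil$. The first block and the three stages of Section~\ref{sec:cal} take at most $1+2g+2+g$ blocks. Step~1 uses the feed-forward layer of the preceding block, so a round takes $g+1$ blocks. The depth is at most $(T+3)(g+1)$.

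The positions of the weights that we used depend only on $d$, $h$ and the graph, so they define an architecture. We count them as follows.
\begin{itemize}
\item The first block, the three initial stages, and all key and query matrices use at most $CTd^2$ positions.
\item In round $t$, the matrix $\bA_{t,0}$ and the $d$ value matrices $\tilde\bA_k$ use $E_t$ positions in total.
\item The output matrices of these $d$ heads need one position for each row of each $\tilde\bA_k$ that contains an edge. This gives at most $\min(E_t,2dw_t)$ positions.
\item The value matrix $\sum_k\tilde\bA_k$ uses at most $\min(E_t,2w_{t-1}w_t)$ positions.
\item Everything else uses a bounded number of positions for each row in use in a round, and so at most $C\sum_tw_t$ over all rounds.
\end{itemize}
Adding these bounds gives \eqref{eq:count}. \qed

\section{Combining Pieces to Prove Theorem~\ref{th:main}}\label{sec:comb}

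Apply Proposition~\ref{prop:sim} to the graph of Proposition~\ref{prop:prog} with $\Gamma=\Lambda_s$. By Lemma~\ref{lem:basis}, the resulting architecture captures all of $\cP_{d,n,s}$ for every $n$. The depth and the magnitude of the weights are as claimed. Since $s'\ge1$, the width is at most $8(2d)^{s'}+2d+5\le12(2d)^{s'}$.

Counting only the multisets with one element gives
\[
M\ge\sum_{t=2}^s\binom{d+t-1}t\ge\max\Big\{\frac{sd^2}4,\ \frac{d^s}{s!}\Big\}.
\]
Moreover, $\sum_tw_t\le4M$ and $\sum_tE_t\le5M$. Hence \eqref{eq:count} yields $P(\cA)\le CM$.

Now let $s\ge3$. We have $E_{s'+1}=M$, while all other $E_t$ and all $w_t$ are at most $C_sd^{s'}$. For $t=s'+1$, the minimum in \eqref{eq:count} is at most
\[
(d+w_{s'})w_{s'+1}\le C_sd^{s'}d^{s-s'-1}=C_sd^{s-1}.
\]
Since also $d^2\le d^{s-1}$, we obtain $P(\cA)\le M+C_sd^{s-1}$. As $M\ge d^s/s!$, this proves the theorem. \qed

\section{Proof of Theorem~\ref{th:lower}}\label{sec:lower}

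For fixed $\cA$ and $n$, the map $(\theta,\bX)\mapsto\TF_\theta(\bX)$ is built from arithmetic operations, maxima and exponentials. It is therefore definable in the sense of Appendix~\ref{app:basic}, and Lemma~\ref{lem:omin} applies.

\subsection{Number of Parameters}
By Lemma~\ref{lem:basis}, we can choose $M$ points of the cube such that evaluation at these points is an isomorphism $\cP_{d,n,s}\to\R^M$. Evaluating $\TF_\theta$ at the same points gives a definable map $\Phi:\R^{P(\cA)}\to\R^M$. The closure of its image has dimension at most $P(\cA)$.

Consider the polynomials in $\cP_{d,n,s}$ in which every monomial of degree at most $s$ has a positive coefficient, and whose coefficients sum to less than $1$. They form a nonempty open set, and $\cA$ captures all of them. The closure of the image of $\Phi$ thus has nonempty interior. Hence $P(\cA)\ge M$, which proves (i).

\subsection{Number of Heads}
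Suppose that $hL<d/8$, and put $m=d-4hL>d/2$. On inputs with equal columns, the network and the target become
\[
g_\theta(\bx)=\TF_\theta(\bx,\dots,\bx),\qquad \varphi(\bx)=\frac1d\sum_{k=1}^dx_k^3.
\]
We bound $\|g_\theta-\varphi\|_\infty$ below by a positive number independent of $\theta$.

Call $\bx_0\in(0,1)^d$ \textit{regular} for $\theta$ if the argument of every ReLU, in every column, has a constant sign in $\{-,0,+\}$ near $\bx_0$. Near such a point, the feed-forward layers act as affine maps and all states are analytic in $\bx$. The irregular points lie on the boundaries of finitely many closed sets. They form a definable set with empty interior, and so have measure zero.

Let $\mathcal C$ be the set of cubic forms on $\R^d$ that vanish on some $m$-dimensional subspace.

\smallskip
\textit{Step 1: at a regular point, the cubic Taylor term of $g_\theta$ lies in $\mathcal C$.}
In every layer, the first $n$ columns have a common value $\bu$. Let $\bu'$ be the last column. For a query column $\bm c\in\{\bu,\bu'\}$, a head returns
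\[
\bW_O\bW_V\big(\bu'+\psi(y)(\bu-\bu')\big),\qquad y=(\bu-\bu')^\top\bW_K^\top\bW_Q\bm c,\qquad \psi(y)=\frac{ne^y}{1+ne^y}.
\]
We work in the ring of germs of analytic functions at the regular point $\bx_0$. Layer by layer, we build an ideal modulo which every state entry is congruent to an affine function of $\bx$. Its generators will be polynomials of degree at most two that vanish at $\bx_0$. For the input, the zero ideal suffices, and feed-forward layers preserve the property.

At an attention layer, each of the $2h$ arguments $y$ is congruent to a polynomial $\tilde y$ of degree at most two, and $\tilde y(\bx_0)=y(\bx_0)$. Add $\tilde y-\tilde y(\bx_0)$ to the generators. The ideal then contains $y-y(\bx_0)$, and hence also its analytic multiple $\psi(y)-\psi(y(\bx_0))$. So $\psi(y)$ is congruent to a constant, and the new states are again congruent to affine functions.

At the end we have
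\[
g_\theta=\text{(an affine function)}+\sum_{l=1}^{2hL}Q_lF_l,
\]
where $F_l$ is analytic, $\deg Q_l\le2$ and $Q_l(\bx_0)=0$. Denote homogeneous Taylor terms at $\bx_0$ by superscripts. The cubic term of $g_\theta$ is $\sum_l\big(Q_l^{(1)}F_l^{(2)}+Q_l^{(2)}F_l^{(1)}\big)$. It vanishes on the common kernel of the $4hL$ linear forms $Q_l^{(1)},F_l^{(1)}$, which has dimension at least $m$.

\smallskip
\textit{Step 2: $\varphi$ has positive distance from $\mathcal C$.}
The set $\mathcal C$ is closed because the Grassmannian is compact. Suppose that $\varphi$ vanishes on an $m$-dimensional subspace $V$. By polarization, $\sum_ku_k^2v_k=0$ for all $\bu,\bv\in V$. Take a basis of $V$ in reduced echelon form. The entrywise squares of its vectors are linearly independent, as one sees in the pivot coordinates, and they are orthogonal to $V$. This gives $2m\le d$, a contradiction.

\smallskip
\textit{Step 3: from derivatives to values.}
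Choose unit vectors $\bv_1,\dots,\bv_q$ such that $\max_l|F(\bv_l)|$ is a norm on cubic forms $F$. The cubic Taylor term of $\varphi$ at any point is $\varphi$ itself. By Steps~1 and~2, there is $\eta>0$, independent of $\theta$, such that the sets
\[
\Omega_{\theta,l}=\big\{\bx\text{ regular for }\theta:\ |\partial_{\bv_l}^3(g_\theta-\varphi)(\bx)|\ge\eta\big\},\qquad l\in[q],
\]
cover the regular points. One of them has measure at least $1/q$. By Fubini's theorem, it meets some line parallel to $\bv_l$ in a set of length at least $c$, where $c>0$ depends only on $d$ and $q$.

These intersections form a definable family, indexed by $\theta$, $l$ and the line. By Lemma~\ref{lem:omin}, each has at most $K$ components, with $K$ independent of $\theta$. Hence $\Omega_{\theta,l}$ contains a closed segment parallel to $\bv_l$ of length $3b$, where $b=c/(4K)$. The third difference of $g_\theta-\varphi$ with step $b$ along this segment equals $b^3$ times the third derivative at one of its points. It is also at most $8\|g_\theta-\varphi\|_\infty$ in absolute value. Therefore $\|g_\theta-\varphi\|_\infty\ge\eta b^3/8$ for every $\theta$, which proves (ii). \qed

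\section{Proof of Theorem~\ref{th:rate}}\label{sec:rate}

We may assume $f\ne0$. By Lemma~\ref{lem:basis}, write $f=\sum_{\lambda\in\Gamma}c_\lambda p_\lambda$ with all $c_\lambda\ne0$ and $c_*\coloneqq\sum_\lambda|c_\lambda|\le\kappa$.

\subsection{Prescribed Width and Depth}
We run the program of Proposition~\ref{prop:prog}, but now multiply in the feed-forward layers. The following version of the construction of \citet{Yar17} and \citet{Lu21} is proved in Appendix~\ref{app:relu}.

\begin{lem}\label{lem:relu}
Let $N,L\ge1$ and $b>0$. There is a function $\Pi_b$ on $[0,1]\times[-b,b]$ with $|\Pi_b(x,y)-xy|\le bN^{-2L}$ and $\Pi_b(0,y)=0$. If two working rows hold $\xi_\pm=\frac12+\frac14(x\pm y/b)$, then $L$ feed-forward layers with $2N$ hidden units each can add $\Pi_b(x,y)$ to any other row.
\end{lem}

Put $\eta=2N^{-2L}$. If $s\eta\ge1$, the zero network proves (i), because $\|f\|_\infty\le1\le\kappa$. So assume $s\eta<1$. In particular, $N\ge2$.

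The network keeps $\bX$, two groups of rows $\hat\bU$ and $\hat\bY$, and working rows. In round $t$, it forms one product for each pair $(v,a)$ in which $v$ is a node of layer $t$ and $a\in\{k,\bar k\}$, $k\in[d]$, labels an edge into $v$. The factors are row $k$ of $\bX$ and row $v$ of $\bA_{t,a}\hat\bU$. For $t\le s'$ these pairs correspond to prefixes of length $t$. For $t>s'$ they correspond to suffixes of length $s-t+1\le\lceil s/2\rceil$. By \eqref{eq:words}, their number is at most $W\coloneqq2(2d)^{\lceil s/2\rceil}$. Also $w_t\le W$.

A round begins with one feed-forward layer that loads the working rows, replaces $\hat\bU$ by $\bA_{t,0}\hat\bU$, and clears $\hat\bY$. This is an affine map on a bounded set, so it needs one hidden unit per row. In the first round, $\hat\bU=\one^\top$ is supplied by the biases. The next $L$ layers add each product to row $v$ of $\hat\bU$ if $a=k$, or of $\hat\bY$ if $a=\bar k$. The attention layer of the following block then adds $\hat\bY\bJ$ to $\hat\bU$. The depth is $s(L+1)+1$, and the width is at most
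\[
\max(d+4W,\ 2NW)\le5(2d)^{\lceil s/2\rceil}N.
\]

It remains to choose the numbers $b$ and bound the error. Let $\mu(v)$ be the sum of the absolute weights of the paths from layer $0$ to $v$. Let $\mu(v,a)$ be the part of this sum from paths whose last label is $a$. No matrix $\bG_a$ increases the maximum norm of a row vector, so row $v$ of $\bU_t$ is bounded by $\mu(v)$. For the pair $(v,a)$, we take $b=2\mu(v,a)$.

We claim that row $v$ of $\hat\bU$ has error at most $t\eta\mu(v)$ after round $t$. This holds for $t=0$. If it holds for $t-1$, then row $v$ of $\bA_{t,a}\hat\bU$ has error at most $(t-1)\eta\mu(v,a)$ for each letter $a$. That row is therefore bounded by $2\mu(v,a)$, and Lemma~\ref{lem:relu} applies. The product adds an error of at most $\eta\mu(v,a)$. It is exactly zero in column $n+1$, so multiplication by $\bJ$ does not increase the error. Summing over $a$ proves the claim. The last node has $\mu=c_*\le\kappa$, which gives (i).

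\subsection{Prescribed Accuracy}
For $\lambda=\{\ba_1,\dots,\ba_r\}\in\Gamma$, listed in a fixed order, define $F_\lambda(\bY)=\prod_{l=1}^r\by_l^{\ba_l}$ on $[0,1]^{d\times s}$. This monomial takes values in $[0,1]$ and is $s$-Lipschitz for the maximum norm. Moreover,
\begin{equation}\label{eq:avg}
p_\lambda(\bX)=\frac1{n^s}\sum_{j_1,\dots,j_s\in[n]}F_\lambda(\bx_{j_1},\dots,\bx_{j_s}).
\end{equation}
Draw $\lambda_1,\dots,\lambda_K$ independently with probabilities $|c_\lambda|/c_*$, and put
\[
\Delta=\frac{c_*}K\sum_{l=1}^K\mathrm{sgn}(c_{\lambda_l})F_{\lambda_l}-\sum_{\lambda\in\Gamma}c_\lambda F_\lambda .
\]
At each point, Hoeffding's inequality gives $\Pr(|\Delta|>\varepsilon/4)\le2\exp(-K\varepsilon^2/(32\kappa^2))$. The function $\Delta$ is $2\kappa s$-Lipschitz, and the cube has an $\varepsilon/(8\kappa s)$-net of $\lceil4\kappa s/\varepsilon\rceil^{ds}$ points. By a union bound, some sample of size
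\[
K\le C\kappa^2ds\,\varepsilon^{-2}\log(\kappa s/\varepsilon)
\]
satisfies $\|\Delta\|_\infty\le\varepsilon/2$. By \eqref{eq:avg}, $f$ is then within $\varepsilon/2$ of a combination of at most $K$ polynomials $p_\lambda$.

The graph of Proposition~\ref{prop:prog} for this combination has $w_t,E_t\le K$. Proposition~\ref{prop:sim} with $h=1$ approximates it within $\varepsilon/2$, using at most $C(sd^2+sK)$ parameters. This proves (ii). \qed

\section{Discussions}\label{sec:disc}

\subsection{Discussion on Number of Parameters}
Our count omits entries that are fixed at zero. For fixed odd $s$, the single-head architecture has the optimal order in $d$ even if every entry is counted, since its depth times its squared width is at most $C_sd^s$. For even $s$, this dense count is larger by a factor of order $d$.

Theorem~\ref{th:main} assumes exact real arithmetic and large weights, and we have not optimized the exponent $9$. Theorem~\ref{th:lower} concerns the limit $\varepsilon\to0$, so it is consistent with the smaller networks of Theorem~\ref{th:rate}(ii). We leave open the optimal size as a joint function of $d$, $s$ and $\varepsilon$. In particular, our bound at a prescribed accuracy is still exponential in $s$ when $n<s^2$.

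\subsection{Discussion on Width and Depth}
If the depth is unrestricted, the width can be made independent of $s$. Take a graph of length $sM$ with at most three nodes per layer. Two tracks of edges labelled $0$ carry the constant row and a running sum. The words $\omega_s(\lambda)$ are spelled one after another by paths from the first track to the second. Proposition~\ref{prop:sim} then gives a single-head architecture of width $2d+17$ that captures $\cP_{d,n,s}$ for every $n$. We do not know the sharp dependence on $s$ of the total number of heads.

\subsection{Discussion on Positional Encoding}
We used no positional information, not even a flag on the auxiliary column. The column itself cannot be dropped. Without it, attention is linear on inputs with equal columns. Along a line of such inputs, a fixed architecture is then piecewise affine with a bounded number of pieces, and it cannot capture $\frac1n\sum_jx_{1j}^2$.

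\appendix

\section{Basic Mathematical Properties}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:basis}]
For $\lambda=\{\ba_1,\dots,\ba_r\}\in\Lambda_s$ with $r\le n$, let $m_\lambda$ be the average of $\prod_l\bx_{j(l)}^{\ba_l}$ over all injections $j:[r]\to[n]$. This is the average of one orbit of monomials under column permutations, and each orbit occurs once. So the $m_\lambda$ form a basis of $\cP_{d,n,s}$, which has $M$ elements when $n\ge s$. If $f=\sum_\lambda b_\lambda m_\lambda$ is normalized, then $\sum_\lambda|b_\lambda|\le1$.

For $r=0$ we have $m_\lambda=p_\lambda=1$, so let $r\ge1$. For any map $j:[r]\to[n]$, sum $\mathrm{sgn}(\sigma)$ over the permutations $\sigma$ of $[r]$ with $j\circ\sigma=j$. The sum is $1$ if $j$ is injective. Otherwise it is $0$, because these permutations form a group containing a transposition. Writing $c(\sigma)$ for the number of cycles, we get
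\[
m_\lambda=\frac{(n-r)!}{n!}\sum_{\sigma}\mathrm{sgn}(\sigma)\,n^{c(\sigma)}\prod_{\text{cycles }I\text{ of }\sigma}p_{\sum_{l\in I}\ba_l}.
\]
Hence the $p_\lambda$ span. Since $\sum_\sigma n^{c(\sigma)}=n(n+1)\cdots(n+r-1)$, the absolute values of the coefficients in this expansion sum to $\prod_{l=0}^{r-1}\frac{n+l}{n-l}$. This product is largest at $n=r$, where it equals $\binom{2r-1}r\le4^{s-1}$. If $n\ge s^2$, it is at most
\[
\exp\Big(\sum_{l=0}^{r-1}\frac{2l}{n-l}\Big)\le\exp\Big(\frac{s(s-1)}{n-s+1}\Big)<3.\qedhere
\]
\end{proof}

A set or map is \textit{definable} if it is first-order definable, with real constants, in $(\R,+,\cdot,<,\exp)$. Images, closures, interiors and derivatives of definable objects are definable. \citet{Wil96} proved that this structure is o-minimal. We use the following consequences of cell decomposition \citep[Chapters~3 and~4]{vdD98}.

\begin{lem}\label{lem:omin}
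Definable sets have the following properties.
\begin{enumerate}
\item[(a)] The closure of the image of a definable map on $\R^P$ has dimension at most $P$.
\item[(b)] A definable subset of $\R^m$ has dimension $m$ if it has nonempty interior. Otherwise it has Lebesgue measure zero.
\item[(c)] If $\Omega\subset\R^P\times\R$ is definable, the number of connected components of the fiber $\{t:(\theta,t)\in\Omega\}$ is bounded uniformly in $\theta$.
\end{enumerate}
\end{lem}

\section{Proof of Lemma~\ref{lem:relu}}\label{app:relu}

Let $g(\xi)=\xi(1-\xi)$. Let $I$ and $\zeta$ be the piecewise linear functions on $[0,1]$ with knots $l/N$ such that $I(l/N)=g(l/N)$ and $\zeta(l/N)=l\bmod2$. On $[l/N,(l+1)/N]$, we have
\[
g(\xi)-I(\xi)=\Big(\xi-\frac lN\Big)\Big(\frac{l+1}N-\xi\Big)=N^{-2}g(\zeta(\xi)).
\]
Write $\zeta^l$ for the $l$-th iterate, and put $g_L=\sum_{l=0}^{L-1}N^{-2l}I\circ\zeta^l$. Then $g-g_L=N^{-2L}g\circ\zeta^L$, which takes values in $[0,N^{-2L}/4]$. Since $\zeta(1-\xi)\in\{\zeta(\xi),1-\zeta(\xi)\}$ and $g(1-\xi)=g(\xi)$, we also have $g_L(1-\xi)=g_L(\xi)$.

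The numbers $\xi_\pm$ lie in $[0,1]$, and $xy=4b\,(g(\xi_-)-g(\xi_+))$. Define
\[
\Pi_b(x,y)=4b\,\big(g_L(\xi_-)-g_L(\xi_+)\big).
\]
Its error is at most $bN^{-2L}$. It vanishes at $x=0$, because then $\xi_-=1-\xi_+$.

On $[0,1]$, both $I(\xi)$ and $\zeta(\xi)-\xi$ are linear combinations of the $N$ functions $\ReLU(\xi-l/N)$, $0\le l<N$. So one feed-forward layer with $N$ hidden units can replace $\xi$ by $\zeta(\xi)$ and add any multiple of $I(\xi)$ to another row. Doing this $L$ times for both working rows adds $\Pi_b(x,y)$. \qed

\end{document}
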